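# How much D-optimal screening does uncertainty sampling need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learning procedure for logistic regression may first discard the unlabeled subjects with the smallest D-criterion and then label the most uncertain subject that remains. We ask how much must be discarded if the procedure is to recover every model, including the model in which no covariate is effective. The critical fraction at stage $n$ has order $\sqrt{\log n/n}$. Above this order, maximum likelihood estimation and variable selection are strongly consistent at every parameter. At or below it, no estimator is consistent at every parameter. Without screening, in a model with no intercept, the data obtained from coin-toss labels have the same null sets as the data obtained from a randomly drawn logistic model. Every selection rule that works for almost all models then declares all variables effective under pure noise. The negative results follow from an absolute continuity criterion that holds for all bounded adaptive designs.

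## 1 Introduction

When labels are expensive and unlabeled subjects are plentiful, it is natural to let the current classifier decide which subject is labeled next. Uncertainty sampling (Lewis and Gale, 1994) takes the subject whose fitted probability is nearest to a target value. Deng et al. (2009) and Wang, Park and Chang (2014) combined this idea with optimal design. Wang, Kwon and Chang (2019) added variable selection and a stopping criterion. Their procedure keeps the fraction $\rho$ of the pool with the largest D-criterion and labels the most uncertain subject among those kept. Its theory rests on the condition of Lai and Wei (1982) and Chen, Hu and Ying (1999) that the smallest eigenvalue of the information matrix outgrows the logarithm of the largest. The interaction of the two selection steps was left for future study.

If the effective variables are unknown, it is possible that there are none. We ask whether the procedure can discover this, and how large the discarded fraction $1-\rho$ must be for it to do so. Allowing $\rho$ to depend on the stage $n$, we find a threshold at $1-\rho_n\asymp\sqrt{\log n/n}$. Below the threshold the fault lies in the collected data, so no change of estimator can repair it.

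Earlier work on such designs mostly gives sufficient conditions. Ying and Wu (1997) analyzed likelihood recursions for a quantile of a response curve. Freise, Gaffke and Schwabe (2021) proved consistency when the D-criterion is used alone. Mussmann and Liang (2018) studied a two-stage form of uncertainty sampling, assuming a nonzero parameter and a positive share of random queries. Lee and Chen (2026) proved consistency for any acquisition rule mixed with random queries, provided their probability is of larger order than $\log n/n$. On the negative side, Lai and Wei (1982) constructed a design for which least squares is inconsistent, and Khamaru et al. (2021) proved minimax lower bounds for adaptive linear regression. Our negative results hold for all estimators and concern the selection rules above, with refitting after every label.

The idea behind them comes from posterior matching (Horstein, 1963; Shayevitz and Feder, 2011). If each query has Bayesian predictive probability exactly $1/2$, then the labels are fair coin tosses under the Bayesian mixture. Uncertainty sampling uses fitted probabilities instead, and a direct bound on the squared difference between the two is not summable. Our main technical step is a second-order bound that is summable on the relevant event. We combine it with the method of Kakutani (1948) and Kabanov, Liptser and Shiryaev (1977). Comparisons of plug-in and mixture forecasts go back to Dawid (1984), and the log-determinant that appears below is familiar from Wei (1992).

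Section 2 gives the criterion for general designs. Section 3 applies it to subject selection, variable selection and stopping. Section 4 is a summary, and the proofs are collected in the Appendix.

## 2 Method

### 2.1 Logistic model with adaptive covariates

Let $\mu(t)=e^t/(1+e^t)$. We begin with a fixed labeled sample $(x_i,y_i)$, $i\le n_0$, where $x_i\in R^p$ and $y_i\in\{0,1\}$. Each later $x_{n+1}$ is chosen from the past data and from auxiliary randomness that does not involve the parameter. Let $\mathcal F_n$ contain everything observed before $y_{n+1}$, including $x_{n+1}$. Under the law $P_\beta$ of the whole sequence,
$$P_\beta(y_{n+1}=1\mid\mathcal F_n)=\mu(x_{n+1}^T\beta),\qquad n\ge n_0 .$$

We assume the following throughout.

- **(C1)** All covariate vectors satisfy $\|x\|\le2$, and
$$\kappa=\min_{\|u\|=1}\sum_{i\le n_0}\big((1-2y_i)x_i^Tu\big)_+\ge18p .$$

The first part is a normalization of bounded covariates. The second says that the two classes overlap sufficiently in the initial sample. For a random sample from the pools of Section 3, $\kappa$ grows linearly in $n_0$ by the uniform law of large numbers.

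Let $p_t\in(0,1)$ be the target probability, and let $\beta^*$ satisfy $\mu(x^T\beta^*)=p_t$ for all covariate vectors. Thus $\beta^*=0$ if $p_t=1/2$, and $\beta^*=(\operatorname{logit}p_t,0,\dots,0)^T$ in a model with an intercept. We call $P_*=P_{\beta^*}$ *pure noise*, because under it the labels are independent Bernoulli$(p_t)$ variables. Put
$$\ell_i(\beta)=\log(1+e^{x_i^T\beta})-y_ix_i^T\beta,\qquad L_n(\beta)=\sum_{i\le n}\{\ell_i(\beta)-\ell_i(\beta^*)\},\qquad M_n=\sum_{i\le n}x_ix_i^T .$$
By (C1), $M_{n_0}$ is positive definite and $L_{n_0}(\beta)\ge\kappa\|\beta\|-C$. Hence the maximum likelihood estimate (MLE) $\tilde\beta_n$ exists and is unique for $n\ge n_0$. We write $\nu_n=\lambda_{\min}(M_n)$ and $R_n=-L_n(\tilde\beta_n)$. Then $2R_n$ is the likelihood ratio statistic for testing $\beta=\beta^*$.

### 2.2 Pure noise and a random model

Let $\pi$ be the probability measure with density proportional to $e^{-L_{n_0}}$, and let
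$$Q=\int P_\beta\,\pi(d\beta).$$
An event is $Q$-null exactly when it is $P_\beta$-null for Lebesgue almost every $\beta$, so any other positive density gives the same null sets. Define the signed uncertainty score of the $n$th subject, and an event $S$, by
$$m_n=\mu(x_n^T\tilde\beta_{n-1})-p_t,\qquad S=\Big\{\sum_{n>n_0}m_n^2<\infty\Big\}.$$

**Theorem 1.** *For every adaptive design satisfying (C1):*

*(i) $Q(\cdot\cap S)$ is absolutely continuous with respect to $P_*$, and $Q(\cdot\cap S^c)$ is singular with respect to $P_*$.*

*(ii) If $p_t=1/2$, then also $P_*(\cdot\cap S)$ is absolutely continuous with respect to $Q$.*

(See the Appendix for the proof.)

Thus the data separate a random model from pure noise exactly when the squared uncertainty scores have an infinite sum. No growth condition on $M_n$ is needed. These scores are the quantities that uncertainty sampling tries to make small.

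## 3 Subject selection, variable selection and stopping

We now assume a regular pool.

- **(C2)** Either $x=(1,\xi^T)^T$, or $x=\xi$ and $p_t=1/2$. Here $\xi$ lies in a compact convex set $\mathcal C\subset R^k$, $k\ge2$, with the origin in its interior. The initial sample also has this form. Under the pool distribution $F$, the vector $\xi$ has a density on $\mathcal C$ bounded away from zero and infinity.

### 3.1 Subject selection strategy

We use the rule of Wang, Kwon and Chang (2019), with $F$ representing an unlimited pool. The working estimate $\hat\beta_n$ has components $\tilde\beta_{nj}I(|\tilde\beta_{nj}|>\tau_n)$. The thresholds $\tau_n\ge0$ may depend on the data, and we require $\tau_n\to0$ almost surely under every $P_\beta$. Their adaptive shrinkage estimate is a thresholded MLE of this form, and $\tau_n=0$ gives the MLE itself.

**D-criterion.** Put
$$H_n=\sum_{i\le n}\dot\mu(x_i^T\hat\beta_n)x_ix_i^T,\qquad D_n(x)=\dot\mu(x^T\hat\beta_n)\,x^TH_n^{-1}x .$$
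Adding $x$ to the design multiplies $\det H_n$ by $1+D_n(x)$. For nonrandom $\varepsilon_n=1-\rho_n\in[0,1)$, let
$$q_n=\sup\{q:F(D_n<q)\le\varepsilon_n\}.$$
We discard the subjects with $D_n(x)<q_n$. The remaining subjects form a nonempty compact set $U_n$.

**Uncertainty sampling.** We take $x_{n+1}$ to minimize $|\mu(x^T\hat\beta_n)-p_t|$ over $U_n$. Ties are broken by any measurable rule, which may be randomized.

### 3.2 Variable selection and the discarded fraction

A selection rule is *consistent at $\beta$* if it returns $\{j:\beta_j\ne0\}$ with $P_\beta$-probability tending to one. Let
$$\delta_n=\frac{n\varepsilon_n^2}{\log n}.$$

**Theorem 2.** *Assume (C1) and (C2), and select subjects as in Section 3.1.*

*(i) Suppose $\delta_n\to\infty$. Then for every $\beta_0$, almost surely under $P_{\beta_0}$,*
$$\nu_n/\log n\to\infty,\qquad\|\tilde\beta_n-\beta_0\|^2=O(\log n/\nu_n),$$
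*and $\{j:|\tilde\beta_{nj}|>(\log n/\nu_n)^{1/4}\}$ equals the support of $\beta_0$ for all large $n$.*

*(ii) Suppose $\sup_n\delta_n<\infty$. Then no sequence of estimators is consistent in probability at every $\beta$. In fact, one that is consistent at almost every $\beta$ is inconsistent at $\beta^*$.*

*(iii) Suppose $\sup_n\delta_n<\infty$ and $n\varepsilon_n^2\to\infty$. Then the MLE is strongly consistent at almost every $\beta$. However, there is an event $G$ with $P_*(G)>0$ such that, under $P_*(\cdot\mid G)$, the MLE converges almost surely to a vector with no zero component. Under this conditional law, every selection rule that is consistent at almost every $\beta$ selects all $p$ variables with probability tending to one.*

(See the Appendix for the proof.)

Part (i) derives the Lai–Wei condition for the two-step rule, without random queries and without restricting the MLE to a compact set. It covers every fixed $\rho<1$, and it remains true for any choice of $x_{n+1}$ in $U_n$. Parts (i) and (ii) together show that, when $\delta_n$ has a limit in $[0,\infty]$, an everywhere consistent estimator exists if and only if this limit is infinite.

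### 3.3 Stopping criterion without screening

When nothing is discarded, the failure can occur with probability one, and finite pools suffice to produce it. Consider the model without an intercept. At stage $n$, draw a nonrandom number $T_n\ge n$ of fresh independent subjects from $F$, and label the one that minimizes $|x^Tu_n|$. Here $u_n=\tilde\beta_n/\|\tilde\beta_n\|$, or a fixed unit vector if $\tilde\beta_n=0$. This is ordinary uncertainty sampling with $\hat\beta_n=\tilde\beta_n$.

**Theorem 3.** *Assume (C1) and (C2). For this procedure, $P_*$ and $Q$ are mutually absolutely continuous. Under pure noise, almost surely,*
$$\tilde\beta_n\to\beta_\infty,\qquad\nu_n\to\infty,\qquad 2R_n=(p-1)\log n+O(\log\log n),$$
*where the law of $\beta_\infty$ is equivalent to Lebesgue measure on $R^p$.*

(See the Appendix for the proof.)

So every property that holds almost surely for almost every true model also holds almost surely for coin tosses. Now let $\chi^2$ be a fixed positive chi-square quantile. The MLE version of the stopping criterion of Wang, Kwon and Chang (2019) is
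$$N_d=\inf\{n\ge n_0:\lambda_{\max}(H_n^{-1})\le d^2/\chi^2\}.$$
At that time the procedure reports a confidence ellipsoid centered at $\tilde\beta_{N_d}$ whose longest axis has length at most $2d$.

**Corollary 1.** *In the setting of Theorem 3, the following hold under pure noise.*

*(i) A test of $\beta=0$ whose power tends to one at almost every $\beta$ rejects with probability tending to one.*

*(ii) A selection rule that is consistent at almost every $\beta$ selects all variables with probability tending to one.*

*(iii) $N_d$ is almost surely finite, and the coverage probability of the ellipsoid tends to zero as $d\to0$.*

**Proof of Corollary 1.** The events in (i) and (ii) have $Q$-probability tending to one by dominated convergence, and $P_*\ll Q$. For (iii), $\tilde\beta_n$ is bounded and $\nu_n\to\infty$, so $N_d<\infty$. Since $\lambda_{\min}(H_n)\le n$, we have $N_d\to\infty$ as $d\to0$. The coverage probability is at most $P_*(\|\tilde\beta_{N_d}\|\le d)$, which tends to zero because $\beta_\infty\ne0$ almost surely. ∎

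## 4 Conclusion

The D-criterion step is what allows the two-step procedure to recognize that its covariates are useless. Any fixed amount of screening is enough, and the discarded fraction may decrease at any rate slower than $\sqrt{\log n/n}$. At or below that rate, labels that are unrelated to the covariates and have prevalence $p_t$ cannot be reconciled with consistent estimation of all other models.

The results are asymptotic and concern bounded covariates in fixed dimension. Theorem 2 does not cover sequences $\delta_n$ that are unbounded without tending to infinity. We also do not know whether $G$ in Theorem 2(iii) can be taken to have probability one.

## Appendix A

We write $\|v\|_A^2=v^TAv$. Matrix inequalities are in the positive semidefinite order. The positive constants $c,C$ do not depend on $n$. They are nonrandom in Lemma 1, Lemma 2 and the proof of Theorem 1. In the other almost sure arguments they may depend on the sample path.

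We use $Q$ also for the joint law of a parameter $B\sim\pi$ and data drawn from $P_B$. Its expectation is $E$, and $E_n=E(\cdot\mid\mathcal F_n)$. Let $Z_n=\int e^{-L_n(\beta)}d\beta$. The conditional density of $B$ given $\mathcal F_n$ is $e^{-L_n}/Z_n$, and $dQ/dP_*=Z_n/Z_{n_0}$ on $\mathcal F_n$. Finally, put $a^*=\operatorname{logit}p_t$ and $\sigma=p_t(1-p_t)$.

The first lemma collects standard facts from recursive least squares.

**Lemma 1.** *For $n>n_0$ let $w_n=M_n^{-1}x_n$ and $g_n=x_n^Tw_n$. Then $M_{n-1}^{-1}x_n=w_n/(1-g_n)$ and $1-g_n=\det M_{n-1}/\det M_n\ge c$. Moreover,*
$$\sum_{n>i}w_nw_n^T\le M_i^{-1}\ \ (i\ge n_0),\qquad\sum_{n>n_0}(\|w_n\|^2+g_n^2)\le C,\qquad\sum_{n_0<i\le n}g_i\le C\log n .$$

*Proof.* The rank-one update formulas give the two identities, together with
$$1-g_n=(1+x_n^TM_{n-1}^{-1}x_n)^{-1}\ge c,\qquad M_{n-1}^{-1}-M_n^{-1}=\frac{w_nw_n^T}{1-g_n}.$$
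Summing the last identity gives the first bound. Taking its trace and using $g_n\le2\|w_n\|$ gives the second. The third follows from $g_i\le-\log(1-g_i)$. ∎

**Lemma 2.**

*(a) Always $Z_n\ge c\,e^{R_n}(\det M_n)^{-1/2}$. If $\|\tilde\beta_n\|\le K$, then*
$$Z_n\le C_Ke^{R_n}(\det M_n)^{-1/2},\qquad E_n\|B-\tilde\beta_n\|_{M_n}^2\le C_K .$$

*(b) $Q$-almost surely, $\sup_n\|\tilde\beta_n\|<\infty$.*

*(c) If $B$ is almost surely a function of the infinite data sequence, then $\tilde\beta_n\to B$ almost surely. This is the case if $\nu_n\to\infty$ $Q$-almost surely.*

*Proof.* (a) The Hessian of $L_n$ is at most $M_n/4$. Hence
$$L_n(\tilde\beta_n+v)+R_n\le\|v\|_{M_n}^2/8 .\tag{1}$$
Suppose $\|\tilde\beta_n\|\le K$. The vectors with $\|v\|_{M_n}\le1$ are uniformly bounded because $M_n\ge M_{n_0}$, so the Hessian at $\tilde\beta_n+v$ is at least $c_KM_n$ for these $v$. By convexity, the left side of (1) is at least $c_K\min(\|v\|_{M_n}^2,\|v\|_{M_n})$ for all $v$. The claims follow by integrating in the variable $M_n^{1/2}v$.

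(b) Fix $z\in R^p$, and let $A$ be the ball about $z$ of radius $t=(2^p+2)E_n\|B-z\|$. By Markov's inequality its posterior mass is at least $(2^p+1)/(2^p+2)$. The posterior is log-concave with mode $\tilde\beta_n$, so the ball $(A+\tilde\beta_n)/2$ has at least $2^{-p}$ times the mass of $A$. The two masses sum to more than one, so the balls meet. Therefore
$$\|\tilde\beta_n-z\|\le3(2^p+2)E_n\|B-z\| .\tag{2}$$
The right side is a convergent martingale.

(c) Under the hypothesis, $E_n\|B-z\|\to\|B-z\|$ almost surely for all rational $z$. Apply (2) and let $z\to B$. If $\nu_n\to\infty$, then (a) and (b) show that the posterior variance tends to zero. By martingale convergence, the conditional variance of $B$ given all the data is then zero. ∎

**Proof of Theorem 1.** (i) Let $\bar m_n=E_{n-1}\mu(x_n^TB)-p_t$. Then
$$Z_n/Z_{n-1}=1+\bar m_n(y_n-p_t)/\sigma .$$
Put $Z_\infty=\limsup Z_n$. The Lebesgue decomposition for likelihood ratio martingales (Durrett, 2019, Theorem 4.3.5) states that
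$$Q(A)=\int_A\frac{Z_\infty}{Z_{n_0}}\,dP_*+Q(A\cap\{Z_\infty=\infty\}),\qquad P_*(Z_\infty=\infty)=0 .\tag{3}$$
It therefore suffices to show that, $Q$-almost surely,
$$\{Z_\infty<\infty\}=\Big\{\sum\bar m_n^2<\infty\Big\}=S .\tag{4}$$

For the first equality, note that $y_n-p_t-\bar m_n$ is a bounded martingale difference under $Q$. On $\{\sum\bar m_n^2<\infty\}$ the series $\sum\bar m_n(y_n-p_t)$ therefore converges, and $\log(1+t)\le t$ gives $Z_\infty<\infty$. Conversely, let $A_n=E_{n-1}(Z_{n-1}/Z_n)^{1/2}$. This is the Hellinger affinity of the Bernoulli laws with means $p_t$ and $p_t+\bar m_n$, so $A_n\le1-\bar m_n^2/4$. The nonnegative martingale $Z_n^{-1/2}/\prod_{n_0<i\le n}A_i$ is almost surely bounded. Hence $\sum\bar m_n^2=\infty$ implies $Z_n\to\infty$.

For the second equality, fix $K$ and put $\gamma_n=\min(m_n^2,\bar m_n^2)$. Let $J_n$ be the indicator of the event
$$\max_{n_0\le i<n}\|\tilde\beta_i\|\le K,\qquad\sum_{n_0<i\le n}\gamma_i\le K .$$
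It is $\mathcal F_{n-1}$-measurable and nonincreasing in $n$. We will prove that
$$E\sum_nJ_n(\bar m_n-m_n)^2<\infty .\tag{5}$$
If either $\sum m_n^2$ or $\sum\bar m_n^2$ is finite, then by Lemma 2(b) there is an integer $K$ for which all $J_n$ equal one. By (5) the other sum is then finite too, which gives (4).

Work on $\{J_n=1\}$, and write $\Delta=B-\tilde\beta_{n-1}$ and $\theta_i=x_i^T(B-\beta^*)$. Lemmas 1 and 2(a) give $E_{n-1}(x_n^T\Delta)^2\le Cg_n$, and hence $(\bar m_n-m_n)^2\le Cg_n$. Also $|x_n^T(\tilde\beta_{n-1}-\beta^*)|\le C|m_n|$. It follows that
$$E_{n-1}\theta_n^2\le C(\gamma_n+g_n).\tag{6}$$
Taylor's formula gives
$$|\bar m_n-m_n|\le|x_n^TE_{n-1}\Delta|+Cg_n .\tag{7}$$

Integration by parts shows that $E_{n-1}\nabla L_{n-1}(B)=0$. We also have $\nabla L_{n-1}(\tilde\beta_{n-1})=0$. With $\phi(t)=t-\mu(t)/\sigma$, the difference of these two equations reads
$$M_{n-1}E_{n-1}\Delta=\sum_{i<n}x_i\,E_{n-1}\{\phi(x_i^TB)-\phi(x_i^T\tilde\beta_{n-1})\}.$$
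Since $|\phi'(t)|\le C|t-a^*|$, the term in braces has absolute value at most $C(|\theta_i|+|x_i^T\Delta|)\,|x_i^T\Delta|$. Multiply by $x_n^TM_{n-1}^{-1}=w_n^T/(1-g_n)$ and apply the Cauchy–Schwarz inequality:
$$\begin{aligned}(x_n^TE_{n-1}\Delta)^2&\le C\,E_{n-1}\Big[\sum_{i<n}(w_n^Tx_i)^2\{\theta_i^2+(x_i^T\Delta)^2\}\Big]\;E_{n-1}\|\Delta\|_{M_{n-1}}^2\\&\le C\,E_{n-1}\sum_{i<n}(w_n^Tx_i)^2\theta_i^2+C\|w_n\|^2 .\end{aligned}\tag{8}$$

We now sum over $n$ and exchange the order of summation. By Lemma 1, $\sum_{n>\max(i,n_0)}J_n(w_n^Tx_i)^2$ is at most $J_ig_i$ for $i>n_0$, and at most $1$ for $i\le n_0$. Using (6),
$$E\sum_nJ_n\sum_{i<n}(w_n^Tx_i)^2\theta_i^2\le\sum_{i\le n_0}E\theta_i^2+C\,E\sum_{i>n_0}J_ig_i(\gamma_i+g_i)<\infty ,$$
because $g_i\le1$, $\sum J_i\gamma_i\le K$ and $\sum g_i^2\le C$. Together with (7), (8) and Lemma 1, this proves (5).

(ii) Let $s_n=2y_n-1$. At the point $\tilde\beta_{n-1}$, the function $L_n$ has value $-R_{n-1}-\log(1+2s_nm_n)$ and gradient $(m_n-s_n/2)x_n$. Its Hessian is everywhere at most $M_n/4$. Minimizing the resulting quadratic upper bound gives
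$$R_n-R_{n-1}\ge\log(1+2s_nm_n)+2(m_n-s_n/2)^2g_n .$$
Let $Y_n=R_n-\frac12\log\det M_n$. Since $-\log(1-g_n)\le g_n+Cg_n^2$, the terms $g_n/2$ cancel and
$$Y_n-Y_{n-1}\ge\log(1+2s_nm_n)-m_n^2-Cg_n^2 .$$
Under $P_*$ the $s_n$ are fair signs and $m_n$ is predictable. Thus $\sum s_nm_n$ converges almost surely on $S$, and so does $\sum\log(1+2s_nm_n)$. Hence $\inf_nY_n>-\infty$ on $S$. Lemma 2(a) gives $Z_\infty>0$ $P_*$-almost surely on $S$, and (3) completes the proof. ∎

The next lemma uses the method of mixtures (Robbins, 1970).

**Lemma 3.** *Fix $\beta_0$ and let $\Delta_n=\tilde\beta_n-\beta_0$. For any design satisfying (C1), almost surely under $P_{\beta_0}$,*
$$\|\tilde\beta_n\|\le\tfrac18\log n+O(1),\qquad\sum_{i\le n}\min\{1,(x_i^T\Delta_n)^2\}=O(\log n).$$

*Proof.* Let $\psi(t)=\log(1+e^t)$ and
$$\alpha_i(\beta)=\tfrac12\psi(x_i^T\beta)+\tfrac12\psi(x_i^T\beta_0)-\psi\big(x_i^T(\beta+\beta_0)/2\big).$$
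This is minus the logarithm of the Hellinger affinity between the two laws of $y_i$. It increases as $x_i^T\beta$ moves away from $x_i^T\beta_0$, and $\psi''$ is bounded below on bounded sets. Hence $\alpha_i(\beta)\ge c\min\{1,(x_i^T(\beta-\beta_0))^2\}$.

Define
$$V_n(\beta)=\sum_{n_0<i\le n}\big\{\tfrac12\ell_i(\beta_0)-\tfrac12\ell_i(\beta)+\alpha_i(\beta)\big\}.$$
Each $e^{V_n(\beta)}$ is a martingale with mean one, so $\int e^{V_n(\beta)-\|\beta\|}d\beta$ is almost surely bounded. The function $V_n$ is $2n$-Lipschitz. Restricting the integral to the ball of radius $1/n$ about $\tilde\beta_n$ gives
$$V_n(\tilde\beta_n)\le\|\tilde\beta_n\|+p\log n+O(1).$$
Now use $L_n(\tilde\beta_n)\le L_n(\beta_0)$ and $L_{n_0}(\beta)\ge\kappa\|\beta\|-C$ to obtain
$$(\kappa/2-1)\|\tilde\beta_n\|+\sum_{n_0<i\le n}\alpha_i(\tilde\beta_n)\le p\log n+O(1).$$
Both claims follow because $\kappa/2-1\ge8p$. ∎

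**Proof of Theorem 2(i).** By (C2) there is a constant $C_F$ such that
$$F(|x^Tv|<t)\le C_Ft\qquad\text{for all }\|v\|=1,\ t\ge0 .\tag{9}$$
Indeed, if the part of $v$ multiplying $\xi$ has norm at least $1/4$, this follows from the bounded density. Otherwise there is an intercept and $|x^Tv|\ge1/4$ on the pool.

Call $x$ *near* if $|x^T\Delta_n|\le1$. Since $x^T\hat\beta_n=x^T\Delta_n+O(1)$ uniformly in $x$, near points have weight $\dot\mu(x^T\hat\beta_n)\ge c$. By Lemma 3, all points have weight at least $\omega_n=cn^{-1/4}$, and only $O(\log n)$ of $x_1,\dots,x_n$ are not near. Also
$$\dot\mu(x^T\hat\beta_n)(x^T\Delta_n)^2\le C\min\{1,(x^T\Delta_n)^2\}.$$
Consequently,
$$H_n\ge\omega_nM_n,\qquad M_n\le CH_n+C(\log n)I,\qquad\|\Delta_n\|_{H_n}^2\le C\log n .$$
Let $h_n=\lambda_{\min}(H_n)\le\nu_n$, with unit eigenvector $v_n$. Since $I\le H_n/h_n$, the first two bounds give
$$M_n^{-1}\ge c\max\Big\{\omega_n,\frac{h_n}{\nu_n+\log n}\Big\}H_n^{-1}.\tag{10}$$

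If $x$ is not near, the Cauchy–Schwarz inequality gives $x^TH_n^{-1}x\ge\|\Delta_n\|_{H_n}^{-2}$, so $D_n(x)\ge c\,\omega_n/\log n$. If $x$ is near and $|x^Tv_n|\ge\varepsilon_n/C_F$, then $D_n(x)\ge c\,\varepsilon_n^2/h_n$. By (9), all remaining points have total mass at most $\varepsilon_n$. Thus
$$x_{n+1}^TH_n^{-1}x_{n+1}\ge q_n\ge c\min\{\varepsilon_n^2/h_n,\ \omega_n/\log n\}.$$
By (10) and Lemma 1,
$$g_{n+1}\ge c\,\frac{\min(\varepsilon_n^2,n^{-1/2})}{\nu_n+\log n}.$$
The denominator is increasing, so summation and Lemma 1 give
$$\frac{\nu_n+\log n}{\log n}\ge\frac{c}{(\log n)^2}\sum_{i=n_0}^n\min(\varepsilon_i^2,i^{-1/2}).$$
The summand divided by $(\log i)/i$ tends to infinity, so the right side tends to infinity. This proves $\nu_n/\log n\to\infty$.

Finally, $\|x_i\|\le2$ implies
$$\sum_{i\le n}\min\{1,(x_i^T\Delta_n)^2\}\ge\tfrac14\nu_n\min(1,\|\Delta_n\|^2).$$
Lemma 3 now gives the stated rate. The threshold $(\log n/\nu_n)^{1/4}$ tends to zero and eventually exceeds $\|\Delta_n\|$, so it recovers the support. ∎

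For the remaining parts, write $\beta=(a,b)$, where $b\in R^k$ multiplies $\xi$. Without an intercept we set $a=0$. For a positive definite $p\times p$ matrix $A$, let $A^\sharp$ be the Schur complement defined by
$$\|b\|_{A^\sharp}^2=\min_a\|(a,b)\|_A^2 ,$$
with $A^\sharp=A$ when there is no intercept. This operation preserves the matrix order. Choose $r\le1$ so that $\mathcal C$ contains the ball of radius $2r$ about the origin, and define the open sets
$$O_\eta=\{(a,b):0<\|b\|<\eta,\ |a-a^*|<r\|b\|\}.$$

The next lemma bounds from below the fraction that must be discarded in order to remove all subjects with score zero.

**Lemma 4.** *There are $\eta_0,c_0>0$, depending only on $F$ and $p_t$, with the following property. If $\hat\beta_n=\tilde\beta_n=(a,b)\in O_{\eta_0}$ and $m_{n+1}\ne0$, then*
$$\varepsilon_n^2\ge c_0\,\frac{b^TM_n^\sharp b}{\|b\|^2\,\lambda_{\max}(M_n^\sharp)} .\tag{11}$$

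*Proof.* Put $u=b/\|b\|$, $W=(H_n^\sharp)^{-1}$ and $\Lambda=\lambda_{\max}(H_n^\sharp)$. Block inversion gives
$$x^TH_n^{-1}x=f_0+\|\xi-\bar\xi\|_W^2 .$$
With an intercept, $\bar\xi\in\mathcal C$ is the weighted mean of the $\xi_i$, and $f_0=1/(H_n)_{11}\le4/\Lambda$. Without one, $\bar\xi=0$ and $f_0=0$. Define $t$ by $q_n=\sigma(f_0+t)$.

The hyperplane $\{\xi:a+\xi^Tb=a^*\}$ contains a point $\xi^\circ$ with $\|\xi^\circ\|<r$. Let $\mathcal D=\{e:e\perp u,\ \|e\|\le r\}$. The points of $\xi^\circ+\mathcal D$ lie in $\mathcal C$, have weight $\sigma$ and have score zero. Since $m_{n+1}\ne0$, they have all been discarded. That is,
$$\|\xi^\circ+e-\bar\xi\|_W^2<t\qquad(e\in\mathcal D).$$
Averaging over $\pm e$ gives $\|\xi^\circ-\bar\xi\|_W^2<t$ and $\|e\|_W^2<t$ for all $e\in\mathcal D$. As $k\ge2$, the disc $\mathcal D$ contains a vector of length $r$. Hence $t>r^2/\Lambda$ and $f_0\le4t/r^2$.

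The vector $v=rH_n^\sharp u/(\Lambda\,u^TH_n^\sharp u)^{1/2}$ satisfies $\|v\|\le r$ and $\|v\|_W^2=r^2/\Lambda<t$. Consider the cone
$$\mathcal K=\tfrac12(\xi^\circ+\bar\xi)+\tfrac14\operatorname{conv}(\mathcal D\cup\{v\}).$$
It lies in $\mathcal C$ by convexity. On $\mathcal K$ we have $\|\xi-\bar\xi\|_W\le\frac34\sqrt t$, so
$$x^TH_n^{-1}x\le f_0+\tfrac9{16}t\le(1-c_1)(f_0+t),$$
where $c_1>0$ depends only on $r$. On the pool, $|x^T\hat\beta_n-a^*|\le3\eta_0$. For small $\eta_0$ all weights therefore lie between $\sigma/2$ and $(1+c_1)\sigma$, and $D_n<q_n$ on $\mathcal K$.

The whole cone is thus discarded. Its volume is a constant multiple of $u^Tv$, so
$$\varepsilon_n\ge F(\xi\in\mathcal K)\ge c\,(u^TH_n^\sharp u/\Lambda)^{1/2}.$$
Since $\sigma M_n/2\le H_n\le M_n/4$, this proves (11). ∎

**Proof of Theorem 2(ii) and (iii).** We first show that, when $\sup\delta_n<\infty$,
$$\tilde\beta_n\to B\ \ Q\text{-almost surely}\quad\Longrightarrow\quad Q(S)>0 .\tag{12}$$

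Let $\tilde b_n$ be the $b$-part of $\tilde\beta_n$. Put $Z_n^0=\int e^{-L_n(a,0)}da$ if there is an intercept, and $Z_n^0=e^{-L_n(0)}=1$ otherwise. This is a $P_*$-martingale. Hence $Z_n^0/Z_n$ is a nonnegative $Q$-martingale, and it is almost surely bounded. By (1),
$$Z_n^0\ge c\,e^{R_n}\Big(\frac{\det M_n^\sharp}{\det M_n}\Big)^{1/2}\exp\big(-\tilde b_n^TM_n^\sharp\tilde b_n/8\big).$$
Comparing this with the upper bound on $Z_n$ from Lemma 2(a) and (b), we get, $Q$-almost surely,
$$\tilde b_n^TM_n^\sharp\tilde b_n\ge4\log\det M_n^\sharp-O(1).\tag{13}$$

Choose $\eta\le\eta_0$ with $c_0/(4\eta^2)>\sup\delta_n$. Consider the event that $B\in O_\eta$ and $B$ has no zero component, which has positive probability. On it, $\hat\beta_n=\tilde\beta_n\in O_\eta$ for all large $n$. The sequence $\lambda_n=\lambda_{\max}(M_n^\sharp)$ is nondecreasing and at most $4n$. There are two cases.

- If $\lambda_n$ is bounded, then the right side of (11) is bounded away from zero, because $M_n^\sharp\ge M_{n_0}^\sharp$. But $\varepsilon_n\to0$.
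- If $\lambda_n\to\infty$, then (13) and $\det M_n^\sharp\ge c\lambda_n$ show that the right side of (11) is eventually at least
$$\frac{c_0\log\lambda_n}{\eta^2\lambda_n}\ge\frac{c_0\log(4n)}{4\eta^2n}>\varepsilon_n^2 .$$

In both cases (11) fails for all large $n$. By Lemma 4, $m_{n+1}=0$ for all large $n$, and (12) follows.

For (ii), suppose that estimators $\check\beta_n$ are consistent at almost every $\beta$. Then $\check\beta_n\to B$ in $Q$-probability, so $B$ is almost surely a function of the data. Lemma 2(c) and (12) give $Q(S)>0$. If $\check\beta_n\to\beta^*$ in $P_*$-probability, then by Theorem 1(i) the same convergence holds in $Q(\cdot\mid S)$-probability. This is impossible, since $B\ne\beta^*$ almost surely.

For (iii), Lemma 2(b) shows that $Q$-almost surely all weights are bounded away from zero. Then $cM_n\le H_n\le M_n$, and (9) gives $q_n\ge c\,\varepsilon_n^2/\nu_n$. Hence $g_{n+1}\ge c\,\varepsilon_n^2/\nu_n$, and Lemma 1 yields
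$$\nu_n\ge\frac{c}{\log n}\sum_{i=n_0}^n\varepsilon_i^2\to\infty .$$
By Lemma 2(c), $\tilde\beta_n\to B$ almost surely. This is strong consistency at almost every $\beta$, and (12) gives $Q(S)>0$.

By (3) and (4), the event $G=\{Z_\infty>0\}$ has $P_*(G)>0$, and $P_*(\cdot\mid G)\ll Q$. Under $Q$, the MLE converges to a vector with no zero component, and a selection rule that is consistent almost everywhere selects all variables with probability tending to one. Both statements pass to $P_*(\cdot\mid G)$ by absolute continuity. ∎

**Proof of Theorem 3.** Let $\mathcal G_n$ denote the past before the candidates of stage $n$ are drawn, and put $t_n=x_{n+1}^Tu_n$. By (C2), $F(|x^Tu|\le t)\ge ct$ for all unit vectors $u$ and $0\le t\le2$. Under every $P_\beta$, the conditional probability of $|t_n|>t$ is therefore at most $e^{-cnt}$, and the conditional mean of $t_n^2$ is at most $C/n^2$. Hence $\sum t_n^2(\log n)^2<\infty$ almost surely. Since $|m_{n+1}|\le\|\tilde\beta_n\||t_n|$, Lemma 3 gives $P_\beta(S)=1$ for every $\beta$.

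By Theorem 1, $P_*$ and $Q$ are mutually absolutely continuous, so it suffices to prove the other statements under $Q$. The martingale $Z_n$ then has a finite positive limit, and Lemma 2 gives
$$2R_n=\log\det M_n+O(1).\tag{14}$$

Given $\mathcal G_n$ and $t_n$, the law of $x_{n+1}$ is that of $F$ conditioned on $x^Tu_n=t_n$. When $|t_n|\le r$, this law dominates a fixed multiple of the uniform law on a $(p-1)$-dimensional disc of radius $r$ orthogonal to $u_n$. The event $|t_n|\le r$ has conditional probability at least $c$. Thus
$$E(x_{n+1}x_{n+1}^T\mid\mathcal G_n)\ge c(I-u_nu_n^T).$$
The strong law for bounded martingale differences gives
$$\frac{M_n}{n}\ge c\Big(I-\frac1n\sum_{n_0\le i<n}u_iu_i^T\Big)-o(1)I .$$
The average on the right has trace at most one, so at most one of its eigenvalues exceeds $1/2$. Therefore
$$\text{the second smallest eigenvalue of }M_n\text{ is at least }cn .\tag{15}$$

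By (14) and (15), $R_n\asymp\log n$. Since $\tilde\beta_n$ is bounded, Taylor's formula for $R_n=L_n(0)-L_n(\tilde\beta_n)$ gives
$$\|\tilde\beta_n\|_{M_n}^2\asymp R_n\asymp\log n .$$
Lemma 2(a), (b) and Fatou's lemma give $\liminf\|B-\tilde\beta_n\|_{M_n}<\infty$ almost surely. So $\|B\|_{M_n}^2\asymp\log n$ along a random subsequence.

Suppose that $\nu_n$ is bounded. By compactness and the monotonicity of $M_n$, there is a unit vector $v$ with $\sup_n\|v\|_{M_n}<\infty$. It is not parallel to $B$, because $\|B\|_{M_n}$ is unbounded. Along the subsequence, the quadratic form $M_n$ is then $O(\log n)$ on the unit circle of the plane spanned by $v$ and $B$. This contradicts (15). Hence $\nu_n\to\infty$, and Lemma 2(c) gives $\tilde\beta_n\to B$.

The limit $\beta_\infty$ has law $\pi$ under $Q$, so its law under $P_*$ is equivalent to Lebesgue measure. Finally, $\nu_n\le\|\tilde\beta_n\|_{M_n}^2/\|\tilde\beta_n\|^2=O(\log n)$, while the other $p-1$ eigenvalues of $M_n$ have order $n$. The expansion of $2R_n$ now follows from (14). ∎
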